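# Comparison Principles on Cylindrical Spaces: Tensorization and a Converse to Doubling of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the viscosity comparison principle for two operators on compact spaces implies the comparison principle for their sum on the product space. In general it does not. For every concave modulus violating Osgood's condition, we construct a linear degenerate diffusion operator and a first-order Hamilton–Jacobi–Bellman operator on $\mathbb T^6$, with a drift of that modulus, which satisfy comparison while their sum does not. Comparison does pass to the sum if one operator has no diffusion term and admits doubling penalizations; jumps are allowed. For continuous first-order Hamiltonians on a torus we prove a converse: comparison survives the addition of every operator satisfying comparison if and only if semi-concave doubling penalizations exist. In particular, there is a convex first-order Hamiltonian that satisfies comparison but admits no such penalizations.

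## 1. Introduction

In this work, we study equations of the type
$$f-\lambda (H_1\oplus H_2)f=h\qquad\text{on } E_1\times E_2,$$
where $H_1$ acts on the first variable and $H_2$ on the second.

Della Corte, Fuchs, Kraaij and Nendel [7] establish comparison on such cylindrical spaces by giving each factor its own doubling penalization and carrying out the coupling argument of [6] on the product. This raises the question of how much of that structure is needed when the operator splits. *If $H_1$ and $H_2$ satisfy the comparison principle, does $H_1\oplus H_2$?* We give three answers, all on compact spaces.

1. **Not in general** (Theorem 3.3). In our example, both operators and their sum have the Hamilton–Jacobi–Bellman (HJB) form of [7]. All coefficients are smooth except the drift, which can be given any concave non-Osgood modulus, such as $r\log^2(1/r)$ near zero. For operators of the form used in the example, this is sharp.
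2. **Yes, if variables can be doubled in one diffusion-free factor** (Theorem 3.4). The other factor may be non-convex, non-local and of second order. Only its comparison principle is used.
3. **For first-order operators on a torus, doubling is also necessary** (Theorem 3.5). Such an operator can be added to every operator satisfying comparison precisely when it admits doubling penalizations. It suffices to test a single partner, its own reflection $f\mapsto -H(-f)$.

For first-order operators on a torus, doubling of variables therefore proves strictly more than comparison. It proves exactly that comparison is stable under products.

The doubling method goes back to [4]. We refer to [3] for second-order equations, to [1] for non-local equations, and to [11] for couplings of Lévy measures. Families of two-point supersolutions appear as a sufficient condition for uniqueness in [5], and Osgood penalizations appear in [2]. Definition 3.2 below combines these ideas with the semi-concave penalizations of [7].

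The closest earlier results that we know concern linear problems. Okamura [16] characterized uniqueness for ordinary differential equations by a two-point Lyapunov function. Uniqueness for martingale problems passes to independent products, cf. [9, Section 4.10]. Our example shows that neither statement carries over to the comparison principle for HJB operators, and Theorem 3.5 identifies what a two-point function characterizes instead.

The example uses infinitely many rounds accumulating at the initial time. This device comes from Tsirelson's equation [17] and Vershik's non-standard filtrations, cf. [8]; see [12] for recent examples of pathwise non-uniqueness with additive noise. It also draws on the observation, familiar from concurrency theory [15], that systems with the same possible outcomes need not be able to imitate each other in real time.

We do not know whether Theorem 3.4 remains true when the doubled factor has a diffusion term. Boundary values are compared pointwise throughout.

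Section 2 fixes the setting, Section 3 states the results, and Section 4 draws consequences. Section 5 constructs the optimizers and test functions, which are used in Section 6 to prove the positive results. The counterexample occupies Section 7.

## 2. Preliminaries and general setting

### 2.1. Notation

Let $\mathbb T=\mathbb R/\mathbb Z$. A *state space* is a set $E=\overline D\times\mathbb T^k$, where $D$ is a bounded Euclidean domain. Either factor, or both, may be a point. We put $\mathring E=D\times\mathbb T^k$ and $\partial E=E\setminus\mathring E$, and we denote the distance by $d$. Products of state spaces are state spaces.

The space $C^2(E)$ consists of restrictions of $C^2$ functions and carries the $C^2$ norm over $E$. We write $\lceil u\rceil_K=\sup_Ku$, with $\sup\emptyset=-\infty$, and omit $K$ if it is the whole space. The semi-continuous envelopes of $u$ are $u^*$ and $u_*$. We set $(f\ominus g)(x,x')=f(x)-g(x')$. A *modulus* is a non-decreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$.

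We use Hahn's insertion theorem: if $k_1\le k_2$ are bounded functions on $E$, upper and lower semi-continuous respectively, then some continuous function lies between them.

### 2.2. Operators

An *operator* on $E$ is a continuous map $H:C^2(E)\to C(E)$ satisfying the maximum principle: $Hf(x)\le Hg(x)$ whenever $x\in\mathring E$ maximizes $f-g$ over $E$. In particular, adding a constant to $f$ does not change $Hf$.

The *sum* of operators $H_1$ on $E_1$ and $H_2$ on $E_2$, and the *reflection* of $H$, are the operators
$$(H_1\oplus H_2)f(x,y)=H_1[f(\cdot,y)](x)+H_2[f(x,\cdot)](y),\qquad \check Hf=-H(-f).$$

### 2.3. Viscosity solutions

Let $\lambda>0$ and $h\in C(E)$. A bounded upper semi-continuous function $u$ is a *subsolution* to $f-\lambda Hf=h$ if
$$u(x)-\lambda Hf(x)\le h(x)$$
whenever $f\in C^2(E)$ and $x\in\mathring E$ maximizes $u-f$ over $E$. Supersolutions are defined symmetrically.

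**Definition 2.1 (Comparison principle).** An operator $H$ *satisfies comparison* if, for all $\lambda>0$ and $h_1,h_2\in C(E)$, every subsolution $u$ with datum $h_1$ and every supersolution $v$ with datum $h_2$ satisfy
$$\lceil u-v\rceil\le\max\big\{\lceil h_1-h_2\rceil,\ \lceil u-v\rceil_{\partial E}\big\}.$$

Since $E$ is compact, the localization in the strict comparison principle of [6, 7] adds nothing here.

For continuous local operators on a torus, one may test at local extrema. We use the following standard facts about such operators.

* **(F1)** Between a continuous subsolution and a larger continuous supersolution, there is a function $w$ such that $w^*$ is a subsolution and $w_*$ is a supersolution [13].
* **(F2)** If the Hamiltonians converge locally uniformly, then the upper half-relaxed limit of uniformly bounded subsolutions is a subsolution to the limit equation. The analogous statement holds for supersolutions [3, Section 6].
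* **(F3)** Consider a controlled diffusion with smooth coefficients and a compact control set. Its finite-horizon and discounted value functions with continuous data are continuous viscosity solutions and obey dynamic programming [10]. If $u$ is a subsolution and $v$ a supersolution to the same backward parabolic equation, then $\lceil (u-v)(s,\cdot)\rceil\le\lceil(u-v)(t,\cdot)\rceil$ for $s\le t$. This is the periodic version of [3, Theorem 8.2].

## 3. Setup and main results

### 3.1. Doubling penalizations

**Definition 3.1 (Diffusion-free operator).** An operator is *diffusion-free* if $Hf=\max_{\theta\in\Theta}H_\theta f$, where $\Theta$ is a compact metric space and
$$H_\theta f(x)=\mathcal B_\theta(x,\nabla f(x))+\int\big[f(x+z)-f(x)-\langle z,\nabla f(x)\rangle\big]\,\mu_{x,\theta}(dz).$$
Here the Lévy measures $\mu_{x,\theta}$ have finite second moments and are carried by $\{z:x+z\in E\}$, and the map $(f,x,\theta)\mapsto H_\theta f(x)$ is continuous.

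We do not assume that $\mathcal B_\theta$ is convex, so every continuous first-order Hamiltonian is included.

A *coupling* of two Lévy measures is a measure $\pi(dz,dz')$ whose marginals agree with them away from the origin. We say that $(p,p')$ *supports* a function $\Phi:E^2\to\mathbb R$ at $(x,x')$ if, for some $C$ and all $z,z'$ with $x+z,\,x'+z'\in E$,
$$\Delta\Phi(z,z'):=\Phi(x+z,x'+z')-\Phi(x,x')-\langle p,z\rangle+\langle p',z'\rangle\le C(|z|^2+|z'|^2).$$

**Definition 3.2 (Doubling).** A diffusion-free operator *admits doubling* if there is a modulus $\omega$ such that, for every $\varepsilon>0$, some continuous semi-concave function $\Phi:E^2\to[0,\infty)$ has the following properties.

(a) We have $\Phi(x,x)\le\varepsilon$ for all $x$, and $\Phi(x,x')\ge1/\varepsilon$ whenever $d(x,x')\ge\varepsilon$.

(b) At every $(x,x')\in\mathring E^2$ there is a supporting pair $(p,p')$ such that, for each $\theta$, some coupling $\pi$ of $\mu_{x,\theta}$ and $\mu_{x',\theta}$ satisfies
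$$\mathcal B_\theta(x,p)-\mathcal B_\theta(x',p')+\int\Delta\Phi\,d\pi\le\omega\big(\Phi(x,x')\big).\tag{3.1}$$

The penalizations need not be multiples of one function, and they need not be functions of $x-x'$.

### 3.2. Main results

**Theorem 3.3 (Comparison does not tensorize).** *Let $m$ be a non-zero concave modulus with $\int_0^1dr/m(r)<\infty$. Write $(s,x)$ for the points of $\mathbb T\times\mathbb T^5$. There are a vector field $b:\mathbb T\times\mathbb T^5\to\mathbb R^5$, whose modulus of continuity is at most a multiple of $m$, and smooth functions $\sigma_i,c_i:\mathbb T\to[0,\infty)$ such that*
$$\mathbb Af=\partial_sf+\langle b,\nabla_xf\rangle+\frac12\sum_{i=1}^5\sigma_i(s)^2\,\partial_{x_i}^2f,$$
$$\mathbb Bf=\partial_sf+\langle b,\nabla_xf\rangle+\sum_{i=1}^5c_i(s)\,|\partial_{x_i}f|$$
*both satisfy comparison, while $\mathbb A\oplus\mathbb B$ does not.*

**Theorem 3.4 (Doubling in one factor suffices).** *Let $H_1$ be a diffusion-free operator on $E_1$ that admits doubling. Let $H_2$ be any operator on $E_2$ that satisfies comparison. Then $H_1\oplus H_2$ satisfies comparison on $E_1\times E_2$.*

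**Theorem 3.5 (Converse to doubling of variables).** *Let $Hf(x)=\mathcal B(x,\nabla f(x))$ with $\mathcal B\in C(\mathbb T^q\times\mathbb R^q)$. The following are equivalent.*

(a) *$H\oplus H'$ satisfies comparison for every operator $H'$, on any state space, that satisfies comparison.*

(b) *$H\oplus\check H$ satisfies comparison.*

(c) *$H$ admits doubling.*

*If these conditions hold, one can take $\omega(r)=r$ in Definition 3.2.*

## 4. Applications

### 4.1. Cylinders with one coupled factor

Let $H_1$ be diffusion-free. Suppose that, uniformly in $\theta$, it satisfies the semi-monotonicity and Lipschitz coupling conditions used in [6, 7]:
$$\mathcal B_\theta(x,\alpha(x-x'))-\mathcal B_\theta(x',\alpha(x-x'))\le\omega_0(\alpha d^2+d),\qquad\int|z-z'|^2\,d\pi\le Ld^2.$$
Here $\alpha>1$ and $d=d(x,x')$, and $x-x'$ is a shortest representative in the periodic coordinates.

Take $\Phi=\frac\alpha2d^2$ with $\alpha$ large, and $p=p'=\alpha(x-x')$. Then $\Delta\Phi\le\frac\alpha2|z-z'|^2$, so (3.1) holds with $\omega(r)=Lr+\omega_0(2r+\sqrt{2r})$. By Theorem 3.4, $H_1\oplus H_2$ satisfies comparison whenever $H_2$ does. No coupling or penalization is needed on $E_2$.

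### 4.2. Osgood's condition and the limits of doubling

Theorems 3.3 and 3.5 immediately give the following.

**Corollary 4.1.** *The convex first-order operator $\mathbb B$ satisfies comparison but does not admit doubling. Moreover, the first-order operator $\mathbb B\oplus\check{\mathbb B}$ does not satisfy comparison, although both summands do.*

The condition on $m$ in Theorem 3.3 cannot be relaxed. This follows from the classical Osgood penalization, cf. [2].

**Corollary 4.2.** *Let $m$ be a non-zero concave modulus with $\int_0^1dr/m(r)=\infty$. Let $Hf=\langle b,\nabla f\rangle+\sum_ic_i|\partial_if|$ on a torus, where all coefficients have modulus $Cm$. Then $H\oplus H'$ satisfies comparison whenever $H'$ does.*

*Proof.* Put $e(r)=\exp(-\int_r^1dt/m(t))$, so that $e(0+)=0$ and $e'=e/m$. The function $\Phi=Ke(\sqrt{d^2+\delta^2})$ is semi-concave, being an increasing $C^{1,1}$ function of $d^2$. It satisfies Definition 3.2(a) if we first take $K$ large and then $\delta$ small. It has a supporting pair $p=p'$ with $m(d)|p|\le\Phi$. Hence the left-hand side of (3.1) is at most a fixed multiple of $\Phi$, and Theorem 3.4 applies. ∎

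## 5. Construction of optimizers

### 5.1. Optimizers from the comparison principle

We cannot double the variable in $E_2$. The following lemma replaces that step.

**Lemma 5.1.** *Let $H_2$ satisfy comparison on $E_2$. Let $U$ and $-V$ be bounded and upper semi-continuous, and suppose that $U-V$ has no maximizer on $\partial E_2$. Let $\gamma_1$ and $-\gamma_2$ be arbitrary functions with values in $[-\infty,C]$. Assume that, for all $\psi\in C^2(E_2)$,*

* *$-H_2\psi(y)\le\gamma_1(y)$ at interior maximizers $y$ of $U-\psi$;*
* *$-H_2\psi(y)\ge\gamma_2(y)$ at interior minimizers $y$ of $V-\psi$.*

*Then there are a maximizer $y_0$ of $U-V$ and sequences $y_k,y_k'\to y_0$ such that*
$$U(y_k)\to U(y_0),\qquad V(y_k')\to V(y_0),\qquad\liminf_k\,[\gamma_1(y_k)-\gamma_2(y_k')]\ge0.$$

*Proof.* Truncate $\gamma_1$ and $-\gamma_2$ from below at $-|C|-1$. This preserves the hypotheses, and along sequences as in the conclusion the truncation is eventually inactive. We may thus assume that both functions are bounded.

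Let $M=\lceil U-V\rceil$ and $\delta>0$. Set
$$k_1=(U+\delta\gamma_1)^*,\qquad k_2=(V+\delta\gamma_2)_*,\qquad c=\lceil k_1-k_2\rceil.$$
Choose a continuous $h$ with $k_1-c\le h\le k_2$. Then $U$ is a subsolution to $f-\delta H_2f=h+c$, and $V$ is a supersolution to $f-\delta H_2f=h$. Since $\lceil U-V\rceil_{\partial E_2}<M$, comparison gives $M\le c$.

Let $\bar y$ maximize $k_1-k_2$. By the definition of the envelopes and the semi-continuity of $U$ and $V$, there are $y,y'$ within distance $\delta$ of $\bar y$ such that
$$U(y)-V(y')+\delta[\gamma_1(y)-\gamma_2(y')]\ge M-\delta^2,\qquad U(y)-V(y')\le M+\delta^2.$$
Hence $\gamma_1(y)-\gamma_2(y')\ge-2\delta$ and $U(y)-V(y')\ge M-O(\delta)$.

Along some sequence $\delta\downarrow0$, the points $y$ and $y'$ converge to a common limit $y_0$. Semi-continuity forces $U(y_0)-V(y_0)=M$, as well as the separate convergence of $U(y)$ and $V(y')$. ∎

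### 5.2. Test function construction

**Proposition 5.2.** *Let $H_1$ be diffusion-free, let $\Phi$ be as in Definition 3.2, and let $H_2$ satisfy comparison. Let $u$ and $v$ be a sub- and a supersolution for $H_1\oplus H_2$, with parameter $\lambda$ and data $h_1$ and $h_2$. Suppose that all maximizers of*
$$\Psi(x,x',y)=u(x,y)-v(x',y)-\Phi(x,x')$$
*lie in $\mathring E_1^2\times\mathring E_2$. Then some maximizer $(x_0,x_0',y_0)$ satisfies*
$$u(x_0,y_0)-v(x_0',y_0)\le h_1(x_0,y_0)-h_2(x_0',y_0)+\lambda\,\omega\big(\Phi(x_0,x_0')\big).\tag{5.1}$$

*Proof.* **Step 1: Projection onto $E_2$.** Let $(x_0,x_0')$ be the first two components of a maximizer, and let $(p,p')$ be the pair from Definition 3.2(b).

Choose $\varphi_1,\varphi_2\in C^2(E_1)$ with $\nabla\varphi_1(x_0)=p$ and $\nabla\varphi_2(x_0')=p'$ such that $\varphi_1\ominus\varphi_2\ge\Phi$, with equality exactly at $(x_0,x_0')$. To obtain them, start from functions that are affine near these points. Then add, respectively subtract, a large multiple of a smooth function that equals the squared distance near the point and is positive elsewhere. Put
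$$U(y)=\max_x\,[u(x,y)-\varphi_1(x)],\qquad V(y)=\min_{x'}\,[v(x',y)-\varphi_2(x')].$$
Since $u$ and $v$ are bounded, a sufficiently large multiple also ensures that, for every $y$, all optimizers lie in $\mathring E_1$. Fix optimizers $x(y)$ and $x'(y)$.

The functions $U$ and $-V$ are bounded and upper semi-continuous, and $\lceil U-V\rceil=\lceil\Psi\rceil$. If $y$ maximizes $U-V$, then $x_0$ and $x_0'$ are the only optimizers in $U(y)$ and $V(y)$, and $(x_0,x_0',y)$ maximizes $\Psi$. In particular, $y\in\mathring E_2$.

**Step 2: Inequalities for $U$ and $V$.** Let $\mathcal F(y)$ be the set of $f\in C^2(E_1)$ such that
$$f\le\varphi_1,\qquad u(\cdot,y)-f<U(y)\ \text{ on }\operatorname{supp}(\varphi_1-f).$$
This set contains $\varphi_1$. Similarly, let $\mathcal G(y)$ be the set of $g\in C^2(E_1)$ with $g\ge\varphi_2$ and $v(\cdot,y)-g>V(y)$ on $\operatorname{supp}(g-\varphi_2)$. Define
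$$\gamma_1(y)=\frac{(h_1-u)(x(y),y)}\lambda+\inf_{f\in\mathcal F(y)}H_1f(x(y)),$$
$$\gamma_2(y)=\frac{(h_2-v)(x'(y),y)}\lambda+\sup_{g\in\mathcal G(y)}H_1g(x'(y)).$$
Then $\gamma_1$ and $-\gamma_2$ are bounded above. We verify the remaining hypotheses of Lemma 5.1.

Let $\psi\ge U$ with equality at $\hat y\in\mathring E_2$, and let $f\in\mathcal F(\hat y)$. By compactness of $\operatorname{supp}(\varphi_1-f)$ and upper semi-continuity, there is a neighborhood of $\hat y$ on which $u(x,y)\le f(x)+\psi(y)$ for all $x$. Take a smooth cut-off $0\le\chi\le1$, supported in this neighborhood, with $\chi(\hat y)=1$. Then
$$F(x,y)=\psi(y)+\chi(y)f(x)+(1-\chi(y))\varphi_1(x)$$
lies above $u$.

The point $\hat x=x(\hat y)$ is not in $\operatorname{supp}(\varphi_1-f)$, because $u(\hat x,\hat y)-f(\hat x)\ge U(\hat y)$. Thus $F$ touches $u$ at $(\hat x,\hat y)$, and
$$F(\cdot,\hat y)=f+\psi(\hat y),\qquad F(\hat x,\cdot)=\psi+\varphi_1(\hat x).$$
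Applying the subsolution property and taking the infimum over $f$ gives $-H_2\psi(\hat y)\le\gamma_1(\hat y)$. The argument for $V$ is symmetric.

**Step 3: Passage to a common point.** Take $y_0,y_k,y_k'$ from Lemma 5.1. Since $U(y_k)\to U(y_0)$, every limit point of $x(y_k)$ is an optimizer in $U(y_0)$. Hence $x(y_k)\to x_0$ and $u(x(y_k),y_k)\to u(x_0,y_0)$.

The convergence of $U(y_k)$ and the upper semi-continuity of $u$ also show that each $f\in\mathcal F(y_0)$ belongs to $\mathcal F(y_k)$ for large $k$. The corresponding statements hold for $V$. Lemma 5.1 therefore yields
$$u(x_0,y_0)-v(x_0',y_0)\le h_1(x_0,y_0)-h_2(x_0',y_0)+\lambda\,[H_1f(x_0)-H_1g(x_0')]\tag{5.2}$$
for all $f\in\mathcal F(y_0)$ and $g\in\mathcal G(y_0)$.

**Step 4: Coupling.** Put $\bar u=u(\cdot,y_0)-U(y_0)$ and $\bar v=v(\cdot,y_0)-V(y_0)$. Choose smooth functions $k_j>\bar u$ decreasing to $\bar u$, and smooth non-decreasing functions $\vartheta_j\ge0$ increasing to $t\mapsto t^+$. Set
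$$f_j=\varphi_1-\vartheta_j(\varphi_1-k_j).$$
Then $f_j\downarrow\bar u$, and $f_j=\varphi_1$ near $x_0$. Moreover, $f_j\in\mathcal F(y_0)$, because $f_j\ge k_j$ on $\operatorname{supp}(\varphi_1-f_j)$. Construct $g_j\in\mathcal G(y_0)$ with $g_j\uparrow\bar v$ in the same way.

Write $H_1=\max_\theta H_\theta$. The functions $D_j(\theta)=H_\theta f_j(x_0)-H_\theta g_j(x_0')$ are continuous on $\Theta$ and decrease in $j$. Since $(x_0,x_0',y_0)$ maximizes $\Psi$, the increments of $\bar u\ominus\bar v$ from $(x_0,x_0')$ are bounded above by those of $\Phi$. Write the two jump terms as one integral against $\pi$. Monotone convergence then gives
$$\lim_jD_j(\theta)\le\mathcal B_\theta(x_0,p)-\mathcal B_\theta(x_0',p')+\int\Delta\Phi\,d\pi\le\omega\big(\Phi(x_0,x_0')\big).$$
For decreasing continuous functions on a compact space, the limit and the maximum commute. Since $H_1f_j(x_0)-H_1g_j(x_0')\le\max_\theta D_j(\theta)$, inequality (5.2) implies (5.1). ∎

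## 6. Proofs of the tensorization theorems

### 6.1. Proof of Theorem 3.4

Let $u$ and $v$ be as in Definition 2.1 on $E=E_1\times E_2$. We may assume that $M:=\lceil u-v\rceil>\lceil u-v\rceil_{\partial E}$.

Let $\Phi_\varepsilon$ be as in Definition 3.2, and let $(x_\varepsilon,x_\varepsilon',y_\varepsilon)$ be any maximizers of the corresponding functions $\Psi_\varepsilon$. Definition 3.2(a) gives $\lceil\Psi_\varepsilon\rceil\ge M-\varepsilon$. Since $u$ and $v$ are bounded, it also gives $d(x_\varepsilon,x_\varepsilon')<\varepsilon$ for small $\varepsilon$.

Along any subsequence with limit $(x,x,y)$, we have
$$M\le\liminf\,\lceil\Psi_\varepsilon\rceil\le\limsup\,[u(x_\varepsilon,y_\varepsilon)-v(x_\varepsilon',y_\varepsilon)]\le(u-v)(x,y)\le M.$$
Consequently, $(x,y)\in\mathring E$ and
$$u(x_\varepsilon,y_\varepsilon)-v(x_\varepsilon',y_\varepsilon)\to M,\qquad\Phi_\varepsilon(x_\varepsilon,x_\varepsilon')\to0.$$
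As the maximizers were arbitrary, all of them are interior for small $\varepsilon$. Proposition 5.2 applies, and letting $\varepsilon\downarrow0$ in (5.1) gives $M\le\lceil h_1-h_2\rceil$. ∎

### 6.2. Proof of Theorem 3.5

The implication (c)⇒(a) is Theorem 3.4.

Assume (a). Taking $H'=0$ on a one-point space shows that $H$ satisfies comparison. By changing signs, so does $\check H$, and (b) follows from (a).

Now assume (b), and fix $\varepsilon>0$. Write $\mathbf x=(x,x')$. The Hamiltonian of $H\oplus\check H$ is
$$\mathcal K\big(\mathbf x,(p,-p')\big)=\mathcal B(x,p)-\mathcal B(x',p').$$
Choose a smooth $g\ge0$ that vanishes near the diagonal and satisfies $g\ge1/\varepsilon$ on $\{d\ge\varepsilon/2\}$. Set
$$h=\big(g-\mathcal K(\cdot,\nabla g)\big)^+,\qquad M=1+\lceil g\rceil+\lceil h\rceil+\lceil\,|\mathcal K(\cdot,0)|\,\rceil.$$
The function $h$ vanishes on the diagonal.

We claim that $M\mathbf 1_{\{x\ne x'\}}$ is a supersolution to $w-\mathcal K(\mathbf x,\nabla w)=h$. Off the diagonal, this follows from the choice of $M$. A test function touching from below on the diagonal has a maximum along the diagonal. Its gradient therefore has the form $(p,-p)$, and $\mathcal K$ vanishes there. This proves the claim.

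Following Krylov's method of shaking the coefficients [14], put
$$\mathcal K_\delta(\mathbf x,P)=\max_{|e|\le\delta}\mathcal K(\mathbf x+e,P).$$
For the equation $w-\mathcal K_\delta(\mathbf x,\nabla w)=h$, the function $g$ is a subsolution and the constant $M$ is a supersolution. Let $w_\delta$, with $g\le w_\delta\le M$, be given by (F1).

By (F2) and (b), the upper half-relaxed limit of $w_\delta$ is at most $M\mathbf 1_{\{x\neq x'\}}$. We can therefore fix $\delta<\varepsilon/4$ such that $w_\delta\le\varepsilon$ on the diagonal. With $w=(w_\delta)_*$, define
$$\Phi(\mathbf x)=\min_{e\in\mathbb R^{2q}}\big\{w(\mathbf x+e)+M|e|^2/\delta^2\big\}.$$
This function is semi-concave and non-negative, and every minimizer satisfies $|e|\le\delta$. Since $\Phi\le w$ and $w\ge g$, Definition 3.2(a) holds.

If $e$ is a minimizer, then $P=-2Me/\delta^2$ is both a supergradient of $\Phi$ at $\mathbf x$ and a subgradient of $w$ at $\mathbf x+e$, with quadratic remainders. As $h\ge0$, the supersolution property of $w$ gives
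$$\mathcal K(\mathbf x,P)\le\mathcal K_\delta(\mathbf x+e,P)\le w(\mathbf x+e)\le\Phi(\mathbf x).$$
This is (3.1) with $(p,-p')=P$ and $\omega(r)=r$. ∎

## 7. Proof of Theorem 3.3

The variable $s$ is a clock. The operators $\mathbb A$ and $\mathbb B$ correspond to the dynamics
$$dY^i=b_i(s,Y)\,ds+\sigma_i(s)\,dW^i,\qquad \dot X^i=b_i(s,X)+c_i(s)\theta_i,\quad\theta\in[-1,1]^5.$$
Each system on its own will forget microscopic changes of its initial state. However, such changes will decide whether $X$ can follow $Y$ in real time.

Throughout this section, constants $C$ do not depend on $n$ or $n_0$.

### 7.1. Construction of the coefficients

Replacing $m$ by $\min\{m,\sqrt{\cdot}\,\}$, we assume that $m(r)\le\sqrt r$. Put $\tau(\varrho)=\varrho/m(\varrho)$. The integral condition on $m$ gives
$$\sum_{k\ge1}\tau(2^{-k})<\infty.\tag{7.1}$$
Fix $0\le\varphi\in C_c^\infty((0,1))$ with $\int\varphi=1$.

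**Moves.** A *move of size $\varrho$* is the time-one map of a smooth vector field $V$ on $\mathbb T^5$ with $|V|\le C\varrho$ and $|DV|\le C$. We realize it on an interval $[s_0,s_0+\tau(\varrho)]$ by setting
$$b(s,x)=\frac1{\tau(\varrho)}\,\varphi\Big(\frac{s-s_0}{\tau(\varrho)}\Big)V(x).$$
On this interval, by concavity of $m$,
$$\begin{gathered}|b|\le Cm(\varrho),\qquad|\partial_sb|\le C\,\frac{m(\varrho)^2}{\varrho}\le C,\\ |b(s,x)-b(s,x')|\le C\,\frac{m(\varrho)}\varrho\min\{d(x,x'),\varrho\}\le Cm(d(x,x')).\end{gathered}\tag{7.2}$$

**Rounds.** Write $x=(x^0,x^1,a)\in\mathbb T^2\times\mathbb T^2\times\mathbb T$. There is one round for each $n\ge n_0$, where $n_0$ is large, and round $n+1$ precedes round $n$. In round $n$, we call $\zeta=(\zeta_1,\zeta_2)=x^{n\bmod2}$ the *active register*. The other register, $\xi$, is *passive*. Put
$$r_n=2^{-n^3},\qquad\rho_n=2^{-n}r_{n+1}.$$
For $\kappa\in\mathbb T^2$ and $t\in\mathbb T$, put
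$$g_n(\kappa,t)=\frac14\sum_{k=1}^4\cos2\pi\big(kt+\ell_k(\kappa)\big),\qquad(\ell_1,\dots,\ell_4)=(\kappa_1,\kappa_2,2^n\kappa_1,2^n\kappa_2).$$
Since $1/r_n$ is an integer, division by $r_n$ is a well-defined map on $\mathbb T$.

Round $n$ has five phases. Each of the first four lasts $2^{-n}$ and has a single non-zero coefficient, which is a multiple of a rescaled copy of $\varphi$.

1. Noise acts on $\zeta_2$, with $\int\sigma^2\,ds=n^2r_n^2$.
2. Control acts on $\zeta_2$, with $\int c\,ds=r_n$.
3. Noise acts on $\zeta_1$, with $\int\sigma^2\,ds=n^2r_n^2$.
4. Control acts on $\zeta_1$, with $\int c\,ds=r_n$.

In Phase 5, only the drift acts. Fix $\chi\in C_c^\infty((-8,8))$ with $|\chi'|\le1$ and $\chi(t)=t$ on $[-2,2]$, and represent $a$ in $[-\frac12,\frac12)$. The phase consists of the following moves.

* Add $\rho_ng_n(\xi/r_{n+1},\zeta_1/r_n)$ to $a$. This is a move of size $\rho_n$.
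* For $\varrho=\rho_n,2\rho_n,\dots,r_n/2$, apply the move of size $\varrho$ generated by $(\log2)\,\varrho\,\chi(a/\varrho)\,\partial_a$.
* Add $r_n\chi(a/r_n)$ to $\zeta_2$. This is a move of size $r_n$.
* Undo the moves of the first two items, in reverse order.

Each move in the second item doubles $a$ on $[-\varrho,\varrho]$ and has derivative in $(0,2]$. Their composition $D_n$ therefore satisfies $D_n(a)=r_na/\rho_n$ for $|a|\le\rho_n$, and $0<D_n'\le r_n/\rho_n$ everywhere.

The net effect of Phase 5 is to change only $\zeta_2$, by the shear
$$\zeta_2\mapsto\zeta_2+r_nG_n(\xi/r_{n+1},\zeta_1/r_n,a),$$
where
$$G_n(\kappa,t,a)=\chi\Big(\frac{D_n(a+\rho_ng_n(\kappa,t))}{r_n}\Big).$$
We have
$$G_n(\kappa,t,0)=g_n(\kappa,t),\quad|\partial_tG_n|\le C,\quad|\nabla_\kappa G_n|\le C2^n,\quad|\partial_aG_n|\le1/\rho_n.\tag{7.3}$$

**The schedule.** Each dyadic size occurs at most four times in a round. It occurs in at most two rounds, because $r_{n+2}<\rho_n$. By (7.1), the durations of the rounds are summable.

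We place round $n$ on $[t_n,t_{n-1}]$, where $t_n\downarrow0$. For large $n_0$, we have $T:=t_{n_0-1}<\frac12$ and $8r_{n_0}<\frac12$. All coefficients $b,\sigma_i,c_i$ are set to zero on $[T,1]$.

By (7.2), $b$ is Lipschitz in $s$ and has modulus $Cm$. It is smooth for $s\in(0,1]$. In round $n$, the $j$-th derivatives of $\sigma_i$ and $c_i$ are $O(nr_n2^{(j+1)n})$, so these functions are smooth on all of $\mathbb T$.

Let $Z_n\in\mathbb T^2$ be the value of $\zeta/r_n$ at the end of round $n$, and let $(P_n,Q_n)$ be its value after Phase 4. The passive register of round $n$ is the active register of round $n+1$. Hence
$$Z_n=\big(P_n,\ Q_n+G_n(Z_{n+1},P_n,a)\big).\tag{7.4}$$

### 7.2. Comparison for each factor

Fix $N\ge n_0$ and a Lipschitz function $f$ on $\mathbb T^5$. For $0<s\le t_N$, start the dynamics from $(s,x)$. Let $S_sf(x)$ denote $\mathbb Ef(Y_{t_N})$ in the case of $\mathbb A$, and $\sup_\theta f(X_{t_N})$ in the case of $\mathbb B$.

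**Lemma 7.1.** *In both cases, $S_sf$ converges uniformly as $s\downarrow0$.*

*Proof.* For fixed noise or control, (7.3) shows that round $k$ acts as a map with Lipschitz constant at most $C2^kr_k/r_{k+1}$. Hence, for $n\ge N$, the function $f_n=S_{t_n}f$ has Lipschitz constant
$$L_n\le C_f\,2^{n^2}/r_{n+1}.$$

For $n>N$, let $\Gamma_n(x,\kappa)$ be the value of round $n$ with terminal function $f_{n-1}$, when the first argument of $G_n$ is frozen at $\kappa$. Then
$$f_n(x)=\Gamma_n(x,\xi/r_{n+1}),\qquad|\Gamma_n|\le\|f\|_\infty.$$
By (7.3), uniformly in $\kappa$, the function $\Gamma_n$ is $CL_{n-1}$-Lipschitz in the registers and $CL_{n-1}r_n/\rho_n$-Lipschitz in $a$.

Start from $(s,x)$ with $s\le t_{n+1}$, and run until time $t_n$. The registers move by at most $Cnr_{n+1}$, in expectation for $Y$ and under every control for $X$. Complete rounds preserve $a$, so $a$ moves by at most $Cr_{n+2}$. Thus $S_sf(x)$ differs from $\mathbb E\,\Gamma_n(x,Z_{n+1})$, respectively from $\sup_\theta\Gamma_n(x,Z_{n+1})$, by at most
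$$CL_{n-1}\Big(nr_{n+1}+\frac{r_nr_{n+2}}{\rho_n}\Big)\le CC_f\,2^{n^2}\Big(n\frac{r_{n+1}}{r_n}+2^n\frac{r_{n+2}}{r_{n+1}}\Big).$$
This tends to zero, since $r_{n+1}/r_n\le2^{-3n^2}$.

Now condition on the state at time $t_{n+1}$. By (7.4), the map $(P_{n+1},Q_{n+1})\mapsto Z_{n+1}$ is a measure-preserving bijection of $\mathbb T^2$.

For $X$, the pair $(P_{n+1},Q_{n+1})$ can be steered to any point. Therefore
$$\sup_\theta\Gamma_n(x,Z_{n+1})=\max_\kappa\Gamma_n(x,\kappa).$$
For $Y$, the pair is a wrapped Gaussian with covariance $(n+1)^2I$, whose density tends to $1$ uniformly. Therefore
$$\mathbb E\,\Gamma_n(x,Z_{n+1})=\int_{\mathbb T^2}\Gamma_n(x,\kappa)\,d\kappa+o(1).$$
In both cases, all the functions $S_sf$ with $s\le t_{n+1}$ are uniformly within $o(1)$ of one function that does not depend on $s$. They are thus uniformly Cauchy. ∎

**Proposition 7.2.** *The operators $\mathbb A$ and $\mathbb B$ satisfy comparison.*

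*Proof.* Write either operator as $\partial_s+\mathcal L_s$. Let $u$ and $v$ be a sub- and a supersolution. After subtracting $\lceil h_1-h_2\rceil$ from $u$, we may assume that they have the same datum $h$. We must show that $M(s):=\lceil(u-v)(s,\cdot)\rceil\le0$.

Since $\mathcal L_s$ is positively homogeneous, (F3) applies to $e^{-s/\lambda}u$ and $e^{-s/\lambda}v$ on $(0,1]$. As $M(1)=M(0)$, it gives
$$M(s)\le e^{-(1-s)/\lambda}M(0),\qquad0<s\le1.\tag{7.5}$$

Set $C_0=(\|u\|_\infty+\|v\|_\infty+\|h\|_\infty)/\lambda$. In the viscosity sense, $-\partial_su-\mathcal L_su\le C_0$ and $-\partial_sv-\mathcal L_sv\ge-C_0$. We claim that
$$u(0,x)\le\limsup_{s\downarrow0,\ x'\to x}u(s,x'),\qquad v(0,x)\ge\liminf_{s\downarrow0,\ x'\to x}v(s,x').\tag{7.6}$$
Suppose that the first inequality fails. Near $(0,x)$, consider
$$\psi(s,x')=-(C_0+1)s+K(s^2+|x'-x|^2).$$
For large $K$, the function $u-\psi$ has a local maximum close to $(0,x)$ with value at least $u(0,x)$. Since $-\psi\le(C_0+1)^2/(4K)$, this maximum must have $s\le0$. There $\mathcal L_s=0$ and $-\partial_s\psi\ge C_0+1$, a contradiction. The argument for $v$ is symmetric.

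Given $N$ and $\varepsilon>0$, Hahn's theorem and uniform approximation provide a Lipschitz function $f$ with
$$u(t_N,\cdot)-M(t_N)-\varepsilon\le f\le v(t_N,\cdot)+\varepsilon.$$
By (F3), for $0<s\le t_N$,
$$u(s,\cdot)\le S_sf+M(t_N)+\varepsilon+C_0t_N,\qquad v(s,\cdot)\ge S_sf-\varepsilon-C_0t_N.$$
By Lemma 7.1, $S_sf$ converges uniformly to a continuous function. Using (7.6) and letting $\varepsilon\downarrow0$, we obtain $M(0)\le M(t_N)+2C_0t_N$.

Insert (7.5) and let $N\to\infty$. This gives $M(0)\le e^{-1/\lambda}M(0)$. Hence $M(0)\le0$, and (7.5) finishes the proof. ∎

### 7.3. Failure of comparison for the sum

Start $X$ and $Y$ at the same time $t_N$, both with $a=0$. Then $G_n$ can be replaced by $g_n$ in (7.4). For each system, $Z_{N+1}$ denotes the initial value of $\xi/r_{N+1}$. Controls are progressively measurable with respect to the Brownian filtration. We write $\|\cdot\|$ for the distance to zero on $\mathbb T$, and for the corresponding maximum distance on $\mathbb T^2$.

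**Lemma 7.3.** *If $n_0$ is large enough, the following holds for all $N\ge n_0$.*

(a) *If $Z^X_{N+1}=Z^Y_{N+1}$, then some control gives $Z^X_{n_0}=Z^Y_{n_0}$ almost surely.*

(b) *If $\|Z^X_{N+1}-Z^Y_{N+1}\|=\frac12$, then every control gives*
$$\mathbb P\big(\|Z^X_{n_0}-Z^Y_{n_0}\|<4^{-n_0}\big)\le\tfrac14.$$

*Proof.* (a) In Phase 2, the value $Q_n^Y$ is already known, so the controller can arrange $Q_n^X=Q_n^Y$. In Phase 4, it can likewise arrange $P_n^X=P_n^Y$. The claim follows from (7.4) by induction.

(b) Condition on the past at the end of Phase 2 of round $n$. At this time, $Z_{n+1}$ and $Q_n$ are determined for both systems, while $P_n^Y$ has a wrapped Gaussian conditional density bounded by $2$. Suppose that $\|Z_{n+1}^X-Z_{n+1}^Y\|\ge4^{-n-1}$. Lift $Q_n^X-Q_n^Y$ to $[0,1)$, and consider
$$R(t)=Q_n^X-Q_n^Y+g_n(Z_{n+1}^X,t)-g_n(Z_{n+1}^Y,t).$$
This is a trigonometric polynomial of degree at most four, and $|R|\le3$.

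One coordinate of $Z_{n+1}^X-Z_{n+1}^Y$ has distance $\delta\ge4^{-n-1}$ from zero. Either $\delta\ge2^{-n-1}$, or $\|2^n\delta\|=2^n\delta\ge2^{-n-2}$. Hence, for some $k\in\{1,\dots,4\}$, the difference $\delta_k=\ell_k(Z_{n+1}^X)-\ell_k(Z_{n+1}^Y)$ satisfies $\|\delta_k\|\ge2^{-n-2}$. The $k$-th Fourier coefficient of $R$ then has modulus
$$\tfrac14|\sin\pi\delta_k|\ge2^{-n-3}.$$

Suppose now that $\|Z_n^X-Z_n^Y\|<4^{-n}$. By (7.4) and $|\partial_tg_n|\le C$, we have $|R(P_n^Y)-j|\le C4^{-n}$ for some integer $|j|\le3$. This necessary condition does not involve $P_n^X$. By Lemma A.1, its conditional probability is at most $C2^{-n/8}$.

We have shown that
$$\mathbb P\Big(\|Z_{n+1}^X-Z_{n+1}^Y\|\ge4^{-n-1},\ \|Z_n^X-Z_n^Y\|<4^{-n}\Big)\le C2^{-n/8}.$$
It remains to sum over $n$ and to choose $n_0$ so large that $C\sum_{n\ge n_0}2^{-n/8}\le\frac14$. ∎

*Proof of Theorem 3.3.* By Proposition 7.2, it remains to show that $\mathbb A\oplus\mathbb B$ does not satisfy comparison. Write $(s,y,s',x)$ for the points of the product, and let $\zeta$ denote the active register of round $n_0$. Put
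$$F(y,x)=\Big(1-4^{n_0}\big\|(\zeta(y)-\zeta(x))/r_{n_0}\big\|\Big)^+,\qquad h(s,y,s',x)=\psi(s)F(y,x).$$
Here $\psi\ge0$ is continuous, is supported in $(T,1)$, and satisfies $\int_0^12e^{-2s}\psi(s)\,ds=1$.

Let $\mathbb A^N$ and $\mathbb B^N$ be obtained by setting $b=0$ for $s\in[0,t_N]$. Their coefficients are smooth and converge uniformly to those of $\mathbb A$ and $\mathbb B$. Let $w^N$ be the value function of the joint system with running reward $2h$ and discount rate $2$. By (F3), the functions $w^N$ are uniformly bounded viscosity solutions to
$$f-\tfrac12(\mathbb A^N\oplus\mathbb B^N)f=h.$$

If both clocks start at $t_N$, then $X$ and $Y$ are at rest whenever $\psi\ne0$. Indexing the processes by the clock lifted to $\mathbb R$, we obtain
$$e^{-2t_N}w^N(t_N,y,t_N,x)=\sup_\theta\,\mathbb E\sum_{k\ge0}e^{-2k}F(Y_{k+T},X_{k+T}).$$
The terms with $k\ge1$ are non-negative and sum to less than $\frac14$.

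Let $y_N$ be the point whose passive register in round $N$ is $(r_{N+1}/2,0)$ and whose other coordinates vanish. Lemma 7.3 gives
$$w^N(t_N,0,t_N,0)\ge1,\qquad w^N(t_N,y_N,t_N,0)\le\tfrac12e^{2t_N}.$$
Both arguments tend to the origin. The upper and lower half-relaxed limits $u$ and $v$ of $w^N$ therefore satisfy $u(0)\ge1$ and $v(0)\le\frac12$.

By (F2), $u$ is a subsolution and $v$ is a supersolution to $f-\frac12(\mathbb A\oplus\mathbb B)f=h$. Since the space has no boundary, comparison fails. ∎

## Appendix A. Sublevel sets of trigonometric polynomials

The following is a classical Remez-type estimate. We include its short proof.

**Lemma A.1.** *Let $R$ be a trigonometric polynomial of degree at most four with a Fourier coefficient of modulus at least $\beta>0$. Then, for an absolute constant $C$ and all $\eta>0$,*
$$\operatorname{Leb}\{t\in\mathbb T:|R(t)|\le\eta\}\le C(\eta/\beta)^{1/8}.$$

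*Proof.* With $z=e^{2\pi it}$, write $z^4R=c\prod_{j=1}^l(z-\varrho_je_j)$, where $l\le8$, $\varrho_j\ge0$ and $|e_j|=1$. The case $l=0$ is trivial. Otherwise, we have $\beta\le|c|\prod_j(1+\varrho_j)$ and
$$|z-\varrho_je_j|^2=(1-\varrho_j)^2+\varrho_j|z-e_j|^2\ge\tfrac14(1+\varrho_j)^2|z-e_j|^2.$$
Hence $|R(t)|\ge\beta\,(\min_j|z-e_j|/2)^8$. The sublevel set is thus covered by eight arcs of length $O((\eta/\beta)^{1/8})$. ∎

## References

[1] G. Barles and C. Imbert, Second-order elliptic integro-differential equations: viscosity solutions' theory revisited, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 25 (2008).

[2] M. G. Crandall, H. Ishii and P.-L. Lions, Uniqueness of viscosity solutions of Hamilton–Jacobi equations revisited, *J. Math. Soc. Japan* 39 (1987).

[3] M. G. Crandall, H. Ishii and P.-L. Lions, User's guide to viscosity solutions of second order partial differential equations, *Bull. Amer. Math. Soc.* 27 (1992).

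[4] M. G. Crandall and P.-L. Lions, Viscosity solutions of Hamilton–Jacobi equations, *Trans. Amer. Math. Soc.* 277 (1983).

[5] M. G. Crandall and P.-L. Lions, On existence and uniqueness of solutions of Hamilton–Jacobi equations, *Nonlinear Anal.* 10 (1986).

[6] S. Della Corte, F. Fuchs, R. C. Kraaij and M. Nendel, A comparison principle based on couplings of partial integro-differential operators, arXiv:2410.19566.

[7] S. Della Corte, F. Fuchs, R. C. Kraaij and M. Nendel, A strict comparison principle for integro-differential Hamilton–Jacobi–Bellman equations on domains with boundary, arXiv preprint, December 2025.

[8] M. Émery and W. Schachermayer, On Vershik's standardness criterion and Tsirelson's notion of cosiness, *Séminaire de Probabilités XXXV*, Springer, 2001.

[9] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[10] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

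[11] N. Guillen, C. Mou and A. Święch, Coupling Lévy measures and comparison principles for viscosity solutions, *Trans. Amer. Math. Soc.* 372 (2019).

[12] E. Hess-Childs and K. Rowan, Sharp pathwise nonuniqueness for additive SDEs, arXiv:2604.23883.

[13] H. Ishii, Perron's method for Hamilton–Jacobi equations, *Duke Math. J.* 55 (1987).

[14] N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* 117 (2000).

[15] R. Milner, *Communication and Concurrency*, Prentice Hall, 1989.

[16] H. Okamura, Condition nécessaire et suffisante remplie par les équations différentielles ordinaires sans points de Peano, *Mem. Coll. Sci. Kyoto Imp. Univ. Ser. A* 24 (1942).

[17] B. S. Tsirelson, An example of a stochastic differential equation having no strong solution, *Theory Probab. Appl.* 20 (1975).
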